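\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\inlaw}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the asymptotic normality\\ of high-dimensional Sobolev tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebner, Garc\'ia-Portugu\'es, and Verdebout proved that Sobolev statistics on the hypersphere are asymptotically normal under uniformity when the sample size and the dimension both grow, whatever their relative speed. We give a short proof that isolates one pair of observations and applies Bessel's inequality. It needs no martingales, conditional variances, or fourth-moment expansions. The argument also shows that (\textit{i}) the original condition on the eighth powers of the weights is superfluous and (\textit{ii}) the original fourth-moment condition can be relaxed to a Lindeberg condition, which is necessary and sufficient.
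\end{abstract}

\section{Introduction}
\label{sec:intro}

Many tests of uniformity for observations $\bX_1,\ldots,\bX_n$ on the unit sphere $\mathbb{S}^d\subset\mathbb{R}^{d+1}$ add up a function of the inner products $\bX_i^\top\bX_j$. This is the form of the \emph{Sobolev tests} of \citet{Beran} and \citet{Gine}, among which are the Rayleigh and Bingham tests. For $d$ growing with $n$, \citet{PV} found the null limit of the Rayleigh statistic, and \citet{CPV} studied its power. \citet[Theorem 2.1]{EGV} then obtained a normal null limit for general Sobolev statistics, with no relation imposed between $n$ and $d$. More recently, \citet{JP} showed that the Kolmogorov--Smirnov statistic of the inner products has the same high-dimensional null limit as for independent data.

The theorem of \citet{EGV} is proved with the martingale central limit theorem. It can also be deduced from the theorem of \citet{Hall} on degenerate $U$-statistics, itself proved with martingales (see also \citealp{deJong}), or from the quantitative version that \citet{DP} obtained with exchangeable pairs. Written out, each of these routes has three parts: a general normal approximation theorem, a proof that a conditional variance concentrates, and a fourth-moment bound for the increments of the statistic.

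The proof given here needs none of the three. By symmetry, the derivative of the characteristic function of the statistic can be computed from the single summand that involves $\bX_1$ and $\bX_2$. Once this summand is removed and the other observations are fixed, the complex exponential of the statistic is a constant times a product $u(\bX_1)u(\bX_2)$. Bessel's inequality shows that a high-dimensional Sobolev kernel is nearly orthogonal to this product. It follows, from second moments alone, that the statistic behaves as if its summands were independent.

The individual tools are classical. Deriving a differential equation for a characteristic function is the method of \citet{Stein} in the form given by \citet{Tikhomirov}. Removing a summand together with those that share an index with it is standard in that method; see \citet{BKR} and \citet{CR}. The pairwise independence of the inner products is used in \citet{CFJ}. Bounding an eigenvalue through its multiplicity is a device familiar from \citet{SX} and \citet{Gowers}. Our contribution is to combine these tools through the factorization above, which takes the place of the conditional variance calculation.

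Section \ref{sec:main} states the theorem, the inequality behind it, and the resulting characterization of asymptotic normality. Section \ref{sec:disc} comments on the scope of the argument. The proofs are in Appendix \ref{app:proofs}, and the two short lemmas they use are proved in Appendix \ref{app:lemmas}.

\section{Main results}
\label{sec:main}

\subsection{General setup}
\label{sec:setup}

Let $\nu$ be the uniform probability measure on $\mathbb{S}^d$, $d\geq1$. We recall the standard facts on spherical harmonics that underlie the definition of Sobolev statistics \citep[Chapter 1]{DX}. The spaces of harmonics of different degrees are orthogonal in $L^2(\nu)$, and the one of degree zero consists of the constants. The space of degree $k\geq1$ has dimension
\begin{align}
  d_{k,d}=\binom{d+k-2}{d-1}+\binom{d+k-1}{d-1}\geq d+1, \label{eq:dim}
\end{align}
where the inequality holds because both binomial coefficients are nondecreasing in $k$. A real orthonormal basis $(g_{r,k})_r$ of this space satisfies the addition formula
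\begin{align*}
  \sum_{r=1}^{d_{k,d}}g_{r,k}(\bx)g_{r,k}(\by)=h_k(\bx^\top\by).
\end{align*}
Here $h_k(x)=2\cos(k\arccos x)$ if $d=1$, and $h_k=(1+2k/(d-1))C_k^{(d-1)/2}$ if $d\geq2$, with $C_k^{(d-1)/2}$ the Gegenbauer polynomial of degree $k$.

For each $n\geq2$, take a dimension $d=d_n$, real weights $(v_{k,d_n})_{k\geq1}$ that are not all zero, and independent uniform random vectors $\bX_1,\ldots,\bX_n$ on $\mathbb{S}^{d_n}$. The dependence of these vectors on $n$ is left out of the notation. The Sobolev statistic, its kernel, and its normalization are
\begin{align*}
  T_n:=\frac2n\sum_{1\leq i<j\leq n}\psi_n(\bX_i^\top\bX_j),\qquad
  \psi_n:=\sum_{k=1}^\infty v_{k,d_n}^2h_k,\qquad
  \sigma_n^2:=2\sum_{k=1}^\infty v_{k,d_n}^4d_{k,d_n}.
\end{align*}
When $\sigma_n<\infty$, the orthogonal series
\begin{align}
  \psi_n(\bx^\top\by)=\sum_{k=1}^\infty v_{k,d_n}^2\sum_{r=1}^{d_{k,d_n}}g_{r,k}(\bx)g_{r,k}(\by) \label{eq:series}
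\end{align}
converges in $L^2(\nu\otimes\nu)$, and its sum has mean $0$ and variance $\sigma_n^2/2$. Thus
\begin{align}
  \sigma_n^{-1}T_n=\sum_{i<j}\xi_{ij},\qquad
  \xi_{ij}:=\frac{2\psi_n(\bX_i^\top\bX_j)}{n\sigma_n},\qquad
  \E[\xi_{ij}]=0,\qquad \E[\xi_{ij}^2]=\frac{2}{n^2}. \label{eq:xi}
\end{align}
The number of summands is $N:=n(n-1)/2$.

\subsection{Null behavior}

The following is Theorem 2.1 of \citet{EGV}, with its original hypotheses. We write $\inlaw$ for convergence in distribution.

\begin{theorem}\label{thm:main}
In the setup of Section \ref{sec:setup}, suppose that $d_n\to\infty$ and that
\begin{enumerate}[label=(\textit{\roman*}),ref=(\textit{\roman*})]
  \item $\sigma_n<\infty$ for all $n$; \label{c1}
  \item $\sigma_n^{-4}\sum_{k=1}^\infty v_{k,d_n}^8d_{k,d_n}=o(1)$ and $\sigma_n^{-4}\E[\psi_n^4(\bX_1^\top\bX_2)]=O(1)$. \label{c2}
\end{enumerate}
Then $\sigma_n^{-1}T_n\inlaw\mathcal{N}(0,1)$.
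\end{theorem}

We derive it from a finite-sample inequality that holds for every square-integrable Sobolev kernel. Set
\begin{align*}
  \varphi_n(t):=\E\big[e^{\ri tT_n/\sigma_n}\big],\qquad
  \Lambda_n(t):=N\,\E\big[e^{\ri t\xi_{12}}-1\big].
\end{align*}
Note that $e^{\Lambda_n}$ is the characteristic function of the sum of a Poisson number, with mean $N$, of \emph{independent} copies of $\xi_{12}$.

\begin{proposition}\label{prop:cf}
For any $n\geq2$, $d_n\geq1$, and weights with $0<\sigma_n<\infty$,
\begin{align*}
  \big|\varphi_n(t)e^{-\Lambda_n(t)}-1\big|\leq|t|^3e^{t^2/2}\big(d_n^{-1/2}+n^{-1/2}\big),\qquad t\in\mathbb{R}.
\end{align*}
\end{proposition}

Theorem \ref{thm:main} follows by a Taylor expansion of $\Lambda_n$. The classical Lindeberg--Feller estimates, applied to $\Lambda_n$ instead, identify exactly when its conclusion holds.

\begin{corollary}\label{cor:lind}
Suppose that $d_n\to\infty$ and that \ref{c1} holds. Then $\sigma_n^{-1}T_n\inlaw\mathcal{N}(0,1)$ if and only if
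\begin{align}
  \sigma_n^{-2}\,\E\Big[\psi_n^2(\bX_1^\top\bX_2)\,1_{\{|\psi_n(\bX_1^\top\bX_2)|>\varepsilon n\sigma_n\}}\Big]\to0\quad\text{for every }\varepsilon>0. \label{eq:lind}
\end{align}
\end{corollary}

\begin{remark}
The first part of \ref{c2} is not used in our proof, and it is in fact automatic. By \eqref{eq:dim}, $2(d_n+1)v_{k,d_n}^4\leq\sigma_n^2$ for all $k$, so that
\begin{align*}
  \sigma_n^{-4}\sum_{k=1}^\infty v_{k,d_n}^8d_{k,d_n}\leq\frac{1}{4(d_n+1)}.
\end{align*}
In the second part, $O(1)$ may be replaced by $o(n^2)$, since the left-hand side of \eqref{eq:lind} is at most $(\varepsilon n)^{-2}\sigma_n^{-4}\E[\psi_n^4(\bX_1^\top\bX_2)]$.
\end{remark}

\section{Discussion}
\label{sec:disc}

The sphere enters the argument in two ways. Rotation invariance makes each summand independent of the sample with either of its two observations deleted, which leads to the term $n^{-1/2}$ in Proposition \ref{prop:cf}. The multiplicity bound \eqref{eq:dim} makes every eigenvalue of the kernel small relative to $\sigma_n$, which leads to the term $d_n^{-1/2}$. The two errors are added, and this explains why no relation between $n$ and $d_n$ is needed.

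Proposition \ref{prop:cf} also applies when \eqref{eq:lind} fails. If $d_n\to\infty$, any weak limit of $\sigma_n^{-1}T_n$ is a limit of compound Poisson laws, hence infinitely divisible. Limits of this kind for triangular schemes of $U$-statistics were studied by \citet{JJ}. We have treated only the null hypothesis, and refer to \citet{EGV} for consistency and local power.

\appendix

\section{Main proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:cf}]
We bound $\varphi_n'-\Lambda_n'\varphi_n$ and integrate. The inequality $|e^{\ri x}-1|\leq|x|$ is used throughout.

\smallskip
\noindent\textit{Isolating one pair.}
Write $W:=\sigma_n^{-1}T_n=\xi+A_1+A_2+B$, where
\begin{align*}
  \xi:=\xi_{12},\qquad A_1:=\sum_{j=3}^n\xi_{1j},\qquad A_2:=\sum_{j=3}^n\xi_{2j},\qquad B:=\sum_{3\leq i<j\leq n}\xi_{ij}.
\end{align*}
Let $Y:=\xi(e^{\ri t\xi}-1)$. By \eqref{eq:xi}, $\Lambda_n'(t)=\ri N\E[Y]$ and $N\E|Y|\leq|t|N\E[\xi^2]\leq|t|$. Since the observations are exchangeable,
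\begin{align*}
  \varphi_n'(t)=\ri\E[We^{\ri tW}]=\ri N\E[\xi e^{\ri tW}]=\ri N\E\big[(\xi+Y)e^{\ri t(W-\xi)}\big].
\end{align*}
Therefore $\varphi_n'(t)-\Lambda_n'(t)\varphi_n(t)=\ri(R_1+R_2)$, with
\begin{align*}
  R_1:=N\E\big[\xi e^{\ri t(W-\xi)}\big],\qquad
  R_2:=N\E\big[Ye^{\ri t(W-\xi)}\big]-N\E[Y]\,\E[e^{\ri tW}].
\end{align*}

\smallskip
\noindent\textit{Bound for $R_1$.}
Condition on $\bX_3,\ldots,\bX_n$. Then $B$ is constant, while $e^{\ri tA_1}=u(\bX_1)$ and $e^{\ri tA_2}=u(\bX_2)$ for one and the same bounded function $u$. Hence $e^{\ri t(W-\xi)}=e^{\ri tB}u(\bX_1)u(\bX_2)$. Apply Lemma \ref{lem:bessel} to $u$ and average over $\bX_3,\ldots,\bX_n$. As $\E[A_1^2]\leq2/n$ by Lemma \ref{lem:indep}, this gives
\begin{align*}
  |R_1|\leq N\,\frac{2}{n\sqrt{2d_n}}\,\E\big[|e^{\ri tA_1}-1|^2\big]
  \leq\frac{n}{\sqrt{2d_n}}\,t^2\,\E[A_1^2]\leq t^2\sqrt{2/d_n}.
\end{align*}

\smallskip
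\noindent\textit{Bound for $R_2$.}
The variable $V:=A_2+B$ does not involve $\bX_1$, so it is independent of $Y$ by Lemma \ref{lem:indep}. Subtracting $N\E[Ye^{\ri tV}]=N\E[Y]\E[e^{\ri tV}]$ from both terms of $R_2$ yields
\begin{align*}
  R_2=N\E\big[Ye^{\ri tV}(e^{\ri tA_1}-1)\big]-N\E[Y]\,\E\big[e^{\ri tV}(e^{\ri t(\xi+A_1)}-1)\big].
\end{align*}
Likewise, $A_1$ does not involve $\bX_2$, so $\E|YA_1|=\E|Y|\,\E|A_1|$. By the moment bound of the same lemma,
\begin{align*}
  |R_2|\leq|t|\,N\E|Y|\,\big(\E|A_1|+\E|\xi+A_1|\big)\leq2t^2\sqrt{2/n}.
\end{align*}

\smallskip
\noindent\textit{Integration.}
We have $|e^{-\Lambda_n(t)}|=\exp(N\E[1-\cos(t\xi)])\leq e^{t^2/2}$. Thus, for all $t$,
\begin{align*}
  \big|(\varphi_ne^{-\Lambda_n})'(t)\big|\leq e^{t^2/2}\big(|R_1|+|R_2|\big)\leq3t^2e^{t^2/2}\big(d_n^{-1/2}+n^{-1/2}\big).
\end{align*}
Since $\varphi_n(0)e^{-\Lambda_n(0)}=1$, integrating between $0$ and $t$ completes the proof.
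\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:xi}, Taylor's formula, Jensen's inequality, and \ref{c2},
\begin{align}
  \Big|\Lambda_n(t)+\frac{n-1}{n}\,\frac{t^2}{2}\Big|
  \leq\frac{|t|^3}{6}N\E\big[|\xi_{12}|^3\big]
  \leq\frac{2|t|^3}{3n}\big(\sigma_n^{-4}\E[\psi_n^4(\bX_1^\top\bX_2)]\big)^{3/4}\to0. \label{eq:taylor}
\end{align}
Proposition \ref{prop:cf} now gives $\varphi_n(t)\to e^{-t^2/2}$ for every $t$, and L\'evy's continuity theorem applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lind}]
We use the estimates familiar from independent summands \citep[Section XV.6]{Feller}. Condition \eqref{eq:lind} is equivalent to $L_n(\varepsilon):=N\E[\xi_{12}^21_{\{|\xi_{12}|>\varepsilon\}}]\to0$ for every $\varepsilon>0$.

Assume \eqref{eq:lind}. Because $|e^{\ri x}-1-\ri x+x^2/2|\leq\min(|x|^3/6,x^2)$, the left-hand side of \eqref{eq:taylor} is at most $\varepsilon|t|^3/6+t^2L_n(\varepsilon)$ for every $\varepsilon>0$. Hence $\Lambda_n(t)\to-t^2/2$, and we conclude as before.

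Conversely, if $\varphi_n(t)\to e^{-t^2/2}$ for all $t$, then taking moduli in Proposition \ref{prop:cf} gives $\operatorname{Re}\Lambda_n(t)\to-t^2/2$. The function $q(x):=\cos x-1+x^2/2$ is nonnegative, and $q(x)\geq x^2/4$ for $|x|\geq3$. With $t=3/\varepsilon$,
\[
  \frac{t^2}{4}L_n(\varepsilon)\leq N\E[q(t\xi_{12})]=\operatorname{Re}\Lambda_n(t)+\frac{n-1}{n}\,\frac{t^2}{2}\to0.\qedhere
\]
\end{proof}

\section{Required results}
\label{app:lemmas}

Both lemmas refer to the setup of Section \ref{sec:setup}, with $0<\sigma_n<\infty$.

\begin{lemma}\label{lem:indep}
For either $m\in\{i,j\}$, the variable $\xi_{ij}$ is independent of $(\bX_\ell)_{\ell\neq m}$. If $A$ is the sum of the $\xi_{ij}$ over at most $n$ distinct pairs $i<j$, then $(\E|A|)^2\leq\E[A^2]\leq2/n$.
\end{lemma}

\begin{proof}
By rotation invariance, the law of $\bX_m^\top\by$ is the same for all unit vectors $\by$. So the conditional law of $\xi_{ij}$ given $(\bX_\ell)_{\ell\neq m}$ is not random, which is the first claim. Of two distinct pairs, each has an index missing from the other. The $\xi_{ij}$ are thus pairwise independent, and the second claim follows from \eqref{eq:xi}.
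\end{proof}

\begin{lemma}\label{lem:bessel}
For every bounded measurable $u:\mathbb{S}^{d_n}\to\mathbb{C}$,
\begin{align*}
  \big|\E[\psi_n(\bX_1^\top\bX_2)u(\bX_1)u(\bX_2)]\big|\leq\frac{\sigma_n}{\sqrt{2d_n}}\,\E\big[|u(\bX_1)-1|^2\big].
\end{align*}
\end{lemma}

\begin{proof}
Let $c_{r,k}:=\int ug_{r,k}\,\rd\nu=\int(u-1)g_{r,k}\,\rd\nu$ for $k\geq1$. As \eqref{eq:series} converges in $L^2(\nu\otimes\nu)$, the expectation on the left equals $\sum_kv_{k,d_n}^2\sum_rc_{r,k}^2$. By \eqref{eq:dim} and the definition of $\sigma_n$, each $v_{k,d_n}^2$ is at most $\sigma_n/\sqrt{2d_n}$. By Bessel's inequality, $\sum_{k,r}|c_{r,k}|^2\leq\int|u-1|^2\,\rd\nu$.
\end{proof}

\end{document}
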